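\documentclass{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[The number of solves for fractional diffusion with Dirac measures]{On the number of reaction--diffusion solves in the optimal control of fractional diffusion with Dirac measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
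We study how many reaction--diffusion problems must be solved to approximate the optimal amplitudes of Dirac sources for the spectral fractional Laplacian of order $s\in(\frac d4,1)$ on a convex polytope in dimension $d\in\{2,3\}$. The finite element scheme of Ot\'arola and Salgado uses about $h^{-1}|\log h|$ solves to reach the rates $h^\gamma$ with $\gamma<\sigma=2s-\frac d2$. We prove that, among all convergent choices of weights and shifts, the least number that gives the rate $h^\gamma$, $0<\gamma\le\sigma$, uniformly over a large ball of desired states, is $(1+o(1))\gamma^2|\log h|^2/(2\pi^2\sigma)$. An explicit radial correction near each source lowers this number to $\calO(|\log h|\log|\log h|)$. For exact solves with arbitrary radial data in a fixed small ball around the source, we show that $|\log\tau|\log|\log\tau|$ is the optimal order for accuracy $\tau$ at almost every source position, and we find the exact constant for the center of a cube.
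\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $d\in\{2,3\}$ and $s\in(\frac d4,1)$, and put $\sigma\coloneqq 2s-\frac d2\in(0,1)$. We consider a bounded, open, convex polytope $\Omega\subset\R^d$, its Dirichlet Laplacian $L=-\Delta$, and a finite set $\calD\subset\Omega$. For a desired state $u_\Omega\in L^2(\Omega)$, a parameter $\alpha>0$, and bounds $a_z<b_z$, Ot\'arola and Salgado \cite{OS} studied the problem
\begin{equation}\label{eq:control}
  \min_{a_z\le q_z\le b_z}\ \frac12\|u-u_\Omega\|_{L^2(\Omega)}^2+\frac\alpha2\sum_{z\in\calD}q_z^2
  \qquad\text{subject to}\qquad
  L^su=\sum_{z\in\calD}q_z\delta_z .
\end{equation}
Their scheme replaces each state $G_z\coloneqq L^{-s}\delta_z$ by
\begin{equation}\label{eq:scheme}
  \sum_{j=1}^K\psi_j(L_h+\Upsilon_j)^{-1}P_h\delta_{z,h}.
\end{equation}
Here $L_h$ is the piecewise linear finite element Laplacian, $P_h$ is the $L^2$-projection, and $\delta_{z,h}$ is a regularization of $\delta_z$ at scale $h$. With the weights $\psi_j$ and shifts $\Upsilon_j$ of \cite{SS}, they obtain every rate $h^\gamma$, $\gamma<\sigma$, for the control and the state. The price is $K\eqsim h^{-1}|\log h|$ reaction--diffusion solves.

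We determine how far $K$ can be reduced by changing the weights, the shifts, and the regularization. The results are as follows.
\begin{enumerate}
\item For every $z\in\Omega$, every quasiuniform family of meshes, and $0<\gamma\le\sigma$, the least $K$ with which \eqref{eq:scheme} can approximate $G_z$ in $L^2(\Omega)$ at the rate $h^\gamma$ is
\[
  (1+o(1))\frac{\gamma^2}{2\pi^2\sigma}|\log h|^2 .
\]
If the projection of an explicit radial function is added to \eqref{eq:scheme}, then $\calO(|\log h|\log|\log h|)$ solves give the same rate (Theorem~\ref{thm:fem}).
\item Suppose that the solves are exact and that $\delta_z$ may be replaced, in each of them, by any radial distribution supported in a fixed small ball around $z$. Complex shifts and nested solves are allowed. For every convex polytope and almost every $z$, the least number of solves that gives accuracy $\tau=e^{-T}$ lies between
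\[
  \frac{1-o(1)}{6\pi^2}\,T\log T
  \qquad\text{and}\qquad
  \frac{d-1+o(1)}{d\pi^2}\,T\log T .
\]
For the center of a cube it is $(1+o(1))(2\pi^2)^{-1}T\log T$. If the radius of the ball is a positive power of $\tau$, we find the exact asymptotics for every $z$ (Theorem~\ref{thm:solves}).
\item The same counts hold for the optimal control in \eqref{eq:control}, provided that its error is measured uniformly over a sufficiently large ball of desired states and that the approximate states converge (Theorem~\ref{thm:control}).
\end{enumerate}

For data in $L^2(\Omega)$, it is known that $\calO(|\log h|^2)$ solves suffice \cite{BP}, and that the usual schemes are rational approximations of $\lambda^{-s}$ \cite{Hofreither}. The best errors for such approximations on an interval are root-exponential, both uniformly \cite{Newman,Stahl} and in integral norms \cite{Andersson}. The constant in the first item is the one these works suggest if the spectrum is replaced by a continuum. They do not, however, give lower bounds for a prescribed source. Its spectral measure is discrete, which can speed up convergence \cite{BG}, and a regularization multiplies the rational function by an entire function, which has infinitely many degrees of freedom. Both effects matter here: the second changes $T^2$ into $T\log T$, and for a source at the center of a ball the first removes the factor $\log T$ as well (Remark~\ref{rem:ball}). The lower bound in the second item therefore needs the geometry of $\Omega$, which enters through its billiard flow.

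Our construction combines a near-field splitting in the spirit of Ewald \cite{Ewald} with a known bound for rational interpolants of Markov functions \cite{BBL}. Faster than root-exponential convergence was obtained in \cite{Rieder} for data in Gevrey-type classes, which exclude Dirac measures. The endpoint rate $h^\sigma$ for the state is contained in \cite{OS2} when $d=2$.

\section{Notation and preliminaries}
\label{sec:notation}

The symbol $\|\cdot\|$ stands for the norm of $L^2(\Omega)$ and for the induced operator norm. Throughout, $\tau$ is a small tolerance and $T\coloneqq|\log\tau|$. The generic constant $C$, and the constants in $\lesssim$, $\eqsim$, and $\calO$, may depend on $\Omega$, $s$, the source positions, and the parameters that have been fixed. The degree of a rational function is the larger of the degrees of its numerator and denominator, in lowest terms. Complex coefficients are allowed.

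\subsection{The spectral measure of a point source}

Let $(\lambda_n,\varphi_n)$ be the eigenpairs of $L$, with $\varphi_n$ real and orthonormal in $L^2(\Omega)$. If $g$ is a distribution with compact support in $\Omega$, then $f(L)g$ denotes the series $\sum_nf(\lambda_n)\langle g,\varphi_n\rangle\varphi_n$. For $z\in\Omega$, we set $\varepsilon_z\coloneqq\frac12\dist(z,\partial\Omega)$ and
\[
  \nu\coloneqq\sum_n\varphi_n(z)^2\delta_{\sqrt{\lambda_n}},
  \qquad\text{so that}\qquad
  \|f(L)\delta_z\|^2=\int|f(k^2)|^2\dd\nu(k).
\]
The local Weyl law, which holds at every interior point of a bounded domain \cite{Safarov}, states that
\begin{equation}\label{eq:weyl}
  \nu([0,k])=(2\pi)^{-d}|B_1|\,k^d+\calO(k^{d-1}),\qquad k\to\infty .
\end{equation}
Summing over dyadic intervals, we deduce that, for $k\ge2$,
\begin{equation}\label{eq:moments}
  \int_{[k,\infty)}y^{-4s}\dd\nu(y)\lesssim k^{-2\sigma},
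  \qquad
  \int_{(0,k]}y^{-d}\dd\nu(y)\lesssim\log k .
\end{equation}

\begin{definition}[resolving points]
Let $\beta\ge0$. The point $z$ is \emph{$\beta$-resolving} if there is $C_0\ge1$ such that $\nu([k,k+C_0k^{-\beta}])\ge k^{-C_0}$ for all $k\ge C_0$.
\end{definition}

By \eqref{eq:weyl}, every point of $\Omega$ is $0$-resolving.

\subsection{Rational approximation of negative powers}

We shall use the Balakrishnan formula
\begin{equation}\label{eq:balakrishnan}
  \lambda^{-s}=\int_0^\infty\frac{\dd m(t)}{\lambda+t},
  \qquad
  \dd m(t)\coloneqq\frac{\sin(\pi s)}{\pi}t^{-s}\dd t,
\end{equation}
and the kernel
\[
  \kappa(x)\coloneqq\log\coth\frac{|x|}2=2\sum_{j\ \mathrm{odd}}\frac{e^{-j|x|}}j,
  \qquad
  \frac{k+k'}{|k-k'|}=e^{\kappa(\log k-\log k')}.
\]
This kernel decreases with $|x|$ and has integral $\pi^2/2$. It satisfies $\kappa(x)\le\log(3/|x|)$ for $|x|\le1$ and $\int_x^\infty\kappa\le\kappa(x)$ for $x>0$. Since $|x|\kappa(x)$ is integrable, every Lipschitz function $\omega$ on $\R$ satisfies
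\begin{equation}\label{eq:convolution}
  \left|\kappa\star\omega-\tfrac{\pi^2}2\omega\right|\lesssim\operatorname{Lip}(\omega).
\end{equation}

Our lower bounds start from an inequality that involves only finitely many points and makes no assumption on the location of the poles. Its proof uses the divided difference identity that underlies the error formula for multipoint Pad\'e approximants; see \cite[Section 2]{BBL}.

\begin{lemma}[sampling inequality]\label{lem:sampling}
Let $r$ be rational of degree at most $N$, and let $n\ge2N+2$. If $k_1,\dots,k_n>0$ are distinct and no $k_i^2$ is a pole of $r$, then
\begin{equation}\label{eq:sampling}
  \sin(\pi s)\le\sum_{i=1}^nk_i^{2s}\,|k_i^{-2s}-r(k_i^2)|\prod_{j\ne i}\frac{k_i+k_j}{|k_i-k_j|}.
\end{equation}
\end{lemma}

\begin{proof}
Write $r=P/Q$ in lowest terms, and let $\bar Q$ have the conjugate coefficients. The divided difference $[f]\coloneqq\sum_if(k_i^2)/\prod_{j\ne i}(k_i^2-k_j^2)$ vanishes on polynomials of degree at most $n-2$. Hence $[P\bar Q]=0$ and, for $t>0$,
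\[
  \left[\frac{Q\bar Q}{\cdot+t}\right]=|Q(-t)|^2\left[\frac1{\cdot+t}\right]
  =\frac{(-1)^{n-1}|Q(-t)|^2}{\prod_j(t+k_j^2)}.
\]
We apply $[\,\cdot\,]$ to $Q\bar Q\,(\lambda^{-s}-r)$ and use \eqref{eq:balakrishnan} to obtain
\begin{equation}\label{eq:divided}
  \frac{\sin(\pi s)}\pi I\le\sum_{i=1}^n\frac{|Q(k_i^2)|^2\,|k_i^{-2s}-r(k_i^2)|}{\prod_{j\ne i}|k_i^2-k_j^2|},
  \qquad
  I\coloneqq\int_0^\infty\frac{|Q(-t)|^2\,t^{-s}}{\prod_j(t+k_j^2)}\dd t .
\end{equation}
The function $F(k)\coloneqq k^{1/2-s}Q(k^2)/\prod_j(k+k_j)$ belongs to the Hardy space $H^2$ of the right half-plane, and $\int_\R|F(\ii y)|^2\dd y=I\in(0,\infty)$. Cauchy's formula and the Cauchy--Schwarz inequality give $|F(k_i)|^2\le I/(4\pi k_i)$, that is,
\[
  |Q(k_i^2)|^2\le\frac I\pi\,k_i^{2s}\prod_{j\ne i}(k_i+k_j)^2 .
\]
Inserting this into \eqref{eq:divided} proves \eqref{eq:sampling}.
\end{proof}

\begin{lemma}[lower bound for the degree]\label{lem:degree}
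Fix $\eta\in(0,1)$ and $p\ge2$. Let $T$ be sufficiently large, $T'\coloneqq T-(p+3)\log T$, and $0\le A\le B\le T'/\sigma$. Suppose that a locally finite measure $\mu$ and a rational function $r$ of degree at most $N$ satisfy
\begin{gather}
  \mu\big([k,k(1+\eta/T)]\big)\ge k^dT^{-p}\qquad\forall k\in[e^A,e^B],\label{eq:windows}\\
  \int_{[e^A,e^B]}|k^{-2s}-r(k^2)|^2\dd\mu(k)\le T^pe^{-2T}.\label{eq:small}
\end{gather}
Then
\[
  N+1\ge\frac1{(1+\eta)\pi^2}\int_A^B(T'-\sigma x)\dd x .
\]
\end{lemma}

\begin{proof}
Set $\omega(x)\coloneqq2\pi^{-2}(T'-\sigma x)_+$, $\Theta(x)\coloneqq\int_A^x\omega$, and $n\coloneqq\lfloor\Theta(B)/(1+\eta)\rfloor\lesssim T^2$. For $i=1,\dots,n$, consider the interval
\[
  J_i\coloneqq\{x\in[A,B]:(1+\eta)i-\eta\le\Theta(x)\le(1+\eta)i\}.
\]
Its length is at least $\eta/T$, because $\omega\le T$ on $[A,B]$. By \eqref{eq:windows}, the measure $k^{-d}\dd\mu(k)$ gives mass at least $2^{-d}T^{-p}$ to $\exp(J_i)$. Thus \eqref{eq:small} provides $x_i\in J_i$ such that $k_i\coloneqq e^{x_i}$ satisfies
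\[
  k_i^{2s}\,|k_i^{-2s}-r(k_i^2)|\le2^{d/2}T^pe^{-T+\sigma x_i}.
\]
The integral of $\omega$ between consecutive points $x_i$ is at least one. The monotonicity of $\kappa$ and \eqref{eq:convolution} then give
\[
  \sum_{j\ne i}\kappa(x_i-x_j)\le(\kappa\star\omega)(x_i)\le T'-\sigma x_i+C .
\]
Each term in \eqref{eq:sampling} is therefore $\calO(T^{-3})$, and their sum is $\calO(T^{-1})$. For large $T$, Lemma~\ref{lem:sampling} forces $n\le2N+1$, which yields the assertion.
\end{proof}

The next result is a variant of \cite[Theorem 2.1]{BBL}. We include the proof because it describes the weights and shifts.

\begin{lemma}[rational Gauss rule]\label{lem:gauss}
Let $\Lambda>0$, $n'\in\mathbb N$, and $k_1,\dots,k_n>0$, with repetitions allowed. Define
\[
  f_\Lambda(\lambda)\coloneqq\int_0^\Lambda\frac{\dd m(t)}{\lambda+t},
  \qquad
  \mathfrak b(k)\coloneqq\prod_{j=1}^n\frac{k_j-k}{k_j+k}.
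\]
There is $r(\lambda)=\sum_{j=1}^{n+n'}\psi_j/(\lambda+\Upsilon_j)$, with $\psi_j\ge0$ and $\Upsilon_j>0$, such that
\[
  0\le f_\Lambda(k^2)-r(k^2)\le k^{-2s}\min\big\{1,\ 4\mathfrak b(k)^2,\ (\Lambda/k^2)^{2n'}\big\}
  \qquad\forall k>0 .
\]
\end{lemma}

\begin{proof}
Let $Q(t)\coloneqq\prod_j(t+k_j^2)$ and $W\coloneqq\{P/Q:\deg P<n+n'\}$, viewed as a subspace of the real space $L^2((0,\Lambda),m)$. Choose an orthonormal basis $\{w_j\}$ of $W$ with $\int tw_iw_j\dd m=\Upsilon_j\delta_{ij}$, and put $\psi_j\coloneqq(\int w_j\dd m)^2$. Expanding the square shows that
\[
  f_\Lambda(\lambda)-r(\lambda)=\min_{w\in W}\int_0^\Lambda\frac{(1-(\lambda+t)w(t))^2}{\lambda+t}\dd m(t).
\]
By continuity, we may assume that $\lambda=k^2$ with $k\ne k_j$ for all $j$. Then $E=1-(\lambda+t)w$ ranges over all functions $P/Q$ with $\deg P\le n+n'$ and $E(-\lambda)=1$. The three bounds follow from the choices
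\[
  E=1,\qquad
  E(t)=\frac{\mathfrak b(\ii\sqrt t)+\mathfrak b(-\ii\sqrt t)}{\mathfrak b(k)+\mathfrak b(-k)},\qquad
  E(t)=\Big(-\frac t\lambda\Big)^{n'},
\]
since $|\mathfrak b|=1$ on the imaginary axis and $\mathfrak b(-k)=1/\mathfrak b(k)$.
\end{proof}

\section{Fractional diffusion with a limited number of solves}
\label{sec:solves}

In this section the reaction--diffusion problems are solved exactly. Let $z\in\Omega$ and $0\le\varepsilon\le\varepsilon_z$. We call a complex distribution \emph{admissible} if it is supported in $\bar B_\varepsilon(z)$ and invariant under rotations about $z$.

\begin{definition}[approximation with $K$ solves]\label{def:class}
The set $\calU_K(z,\varepsilon)$ consists of the real functions $v\in L^2(\Omega)$ of the form
\[
  v=(L+\Upsilon_1)^{-1}\cdots(L+\Upsilon_K)^{-1}g,
\]
where $g$ is admissible and $\Upsilon_j\in\mathbb C\setminus\{-\lambda_n\}_{n\in\mathbb N}$. We denote by $\calK_z(\tau,\varepsilon)$ the least $K$ such that $\|G_z-v\|\le\tau$ for some $v\in\calU_K(z,\varepsilon)$.
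\end{definition}

The Laplacian preserves admissibility. Consequently, $\calU_K(z,\varepsilon)$ increases with $K$ and contains every real $L^2$ function of the form $g_0+\sum_{j=1}^K(L+\Upsilon_j)^{-1}g_j$ with admissible $g_j$. This covers \eqref{eq:scheme} with exact solves and a radial mollifier. By induction, each right-hand side may also contain a linear combination of the earlier solutions. All parameters may depend on $\Omega$, $z$, $s$, and $\tau$, and their size is not restricted.

With the convention $\log(T/0)=\infty$, we define
\[
  X\coloneqq\min\Big\{\log\frac T\varepsilon,\frac T\sigma\Big\},
  \qquad
  \calI\coloneqq\frac1{\pi^2}\int_0^X(T-\sigma x)\dd x .
\]
Since $\calI\ge TX/(2\pi^2)$ and $X\ge\log T-C$, we have, uniformly in $\varepsilon$,
\begin{equation}\label{eq:remainder}
  T+X\log T=o(\calI),\qquad\tau\to0 .
\end{equation}

\subsection{A lower bound}

We first show that, at frequencies well below $T/\varepsilon$, the freedom to choose $g$ is worth only a small increase in the degree.

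\begin{lemma}[removal of the regularization]\label{lem:removal}
For every $\eta\in(0,1)$ there is $M\ge2$ with the following property. Let $T\ge1$, $0<\varepsilon\le\varepsilon_z$, and $v\in\calU_K(z,\varepsilon)$ with $\|v\|\le\|G_z\|+1$. Then $v=f(L)\delta_z$ for a meromorphic $f$, and there is a rational function $r$ of degree at most $K+\eta(K+T)$ such that
\[
  |f(k^2)-r(k^2)|\le e^{-(1+d/\sigma)T}
\]
at every atom $k\le T/(M\varepsilon)$ of $\nu$.
\end{lemma}

\begin{proof}
We take $z=0$. Let $Q(\lambda)\coloneqq\prod_j(\lambda+\Upsilon_j)$, and introduce the entire function $\hat g(\lambda)\coloneqq\langle g,\cos(\sqrt\lambda\,x_1)\rangle$. A smooth radial solution of $-\Delta w=\lambda_nw$ in a ball is determined by its value at the center. Hence $\varphi_n$ and $\varphi_n(0)\cos(\sqrt{\lambda_n}\,x_1)$ have the same spherical means, and $\langle g,\varphi_n\rangle=\hat g(\lambda_n)\varphi_n(0)$. Thus $v=f(L)\delta_z$ with $f\coloneqq\hat g/Q$.

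Set $D\coloneqq K+T$ and $R\coloneqq D/\varepsilon$. There is $\chi\in C_0^\infty(B_{2\varepsilon})$, equal to one near $\bar B_\varepsilon$, whose derivatives of order $j\le2K$ are bounded by $(CR)^j$ \cite[Theorem 1.4.2]{Hormander}. For $|\lambda|\le2R^2$, the function $\phi\coloneqq\chi\cos(\sqrt\lambda\,x_1)$ therefore satisfies $|\Delta^j\phi|\le e^{3D}(CR^2)^j$ for $j\le K$. By interior regularity, the eigenfunction expansion of $\phi$ converges in $C^\infty(\Omega)$, so that $\hat g(\lambda)=\langle g,\phi\rangle=\int_\Omega v\,Q(-\Delta)\phi\dd x$. The bound on $\|v\|$ now gives
\begin{equation}\label{eq:entire}
  |\hat g(\lambda)|\le e^{CD}\prod_{j=1}^K(R^2+|\Upsilon_j|),\qquad|\lambda|\le2R^2 .
\end{equation}

The integral $\int_1^2\log\frac{|t-a|}{1+a}\dd t$ is bounded below uniformly in $a\ge0$. Summing over $a=|\Upsilon_j|/R^2$, we find $t\in[1,2]$ such that
\[
  \prod_{j=1}^K\big|tR^2-|\Upsilon_j|\big|\ge e^{-CK}\prod_{j=1}^K(R^2+|\Upsilon_j|).
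\]
Together with \eqref{eq:entire}, this shows that $|f|\le e^{CD}$ on the circle $|\lambda|=tR^2$. Inside this circle,
\[
  f(\lambda)=r_0(\lambda)+\frac1{2\pi\ii}\oint_{|\zeta|=tR^2}\frac{f(\zeta)}{\zeta-\lambda}\dd\zeta,
\]
where $r_0$ is the sum of the principal parts at the enclosed poles and has degree at most $K$. The $j$-th Taylor coefficient of the integral term is bounded by $e^{CD}R^{-2j}$. We obtain $r$ by adding to $r_0$ the Taylor polynomial of degree $\lfloor\eta D\rfloor$. Then $|f-r|\le2e^{CD}M^{-2\eta D}$ for $|\lambda|\le(R/M)^2$. Since $D\ge T$, a sufficiently large $M$ gives the assertion.
\end{proof}

\begin{proposition}[lower bound]\label{prop:lower}
If $z$ is $\beta$-resolving, then, as $\tau\to0$ and uniformly in $\varepsilon\in[0,\varepsilon_z]$,
\[
  \calK_z(\tau,\varepsilon)\ge(1-o(1))\,\calI-\frac{T\log T}{(1+\beta)\pi^2}.
\]
\end{proposition}

\begin{proof}
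The sets $\calU_K(z,\varepsilon)$ increase with $\varepsilon$, and $\calI$ is constant for $\varepsilon\le\tau^{1/\sigma}$, so we may assume that $\varepsilon>0$. Let $v\in\calU_K(z,\varepsilon)$ satisfy $\|G_z-v\|\le\tau$. Fix $\eta\in(0,1)$, take $M$ and $r$ from Lemma~\ref{lem:removal}, and set
\[
  p\coloneqq2C_0+2d,\qquad
  A\coloneqq\frac{\log(C_0T/\eta)}{1+\beta},\qquad
  B\coloneqq\min\Big\{\log\frac T{M\varepsilon},\frac{T'}\sigma\Big\},
\]
with $T'$ as in Lemma~\ref{lem:degree}.

We verify the assumptions of that lemma for $\mu=\nu$ and large $T$. If $e^A\le k\le T^2$, then $\eta k/T\ge C_0k^{-\beta}$, so the window in \eqref{eq:windows} has mass at least $T^{-2C_0}\ge k^dT^{-p}$. If $k\ge T^2$, its mass is at least $k^dT^{-2}$ by \eqref{eq:weyl}. Moreover, $\nu([0,e^B])\lesssim e^{dT/\sigma}$, so Lemma~\ref{lem:removal} bounds the integral in \eqref{eq:small} by $4\tau^2$. It follows that
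\[
  (1+\eta)\big(K+\eta(K+T)+1\big)\ge\frac1{\pi^2}\int_A^B(T'-\sigma x)\dd x
  \ge\calI-\frac{T\log T}{(1+\beta)\pi^2}-\calO(T+X\log T).
\]
The first inequality is trivial if $A>B$. For the second, note that $TA=T\log T/(1+\beta)+\calO(T)$, that $\int_B^X(T-\sigma x)\dd x=\calO(T)$, and that $(T-T')B=\calO(X\log T)$. We conclude by using \eqref{eq:remainder} and letting $\eta\downarrow0$.
\end{proof}

\subsection{An upper bound}

Large shifts see the boundary only through exponentially small terms, so their contribution can be written down without solving anything.

\begin{proposition}[upper bound]\label{prop:upper}
Fix $k_0>0$. Let $k_*\in[k_0,T]$, and let $n_*$ be the number of atoms of $\nu$ in $(0,k_*)$. For small $\tau$ and every $\varepsilon\in[0,\varepsilon_z]$, there are an admissible real $g_0\in L^2(\Omega)$ and a function $r(\lambda)=\sum_{j=1}^K\psi_j/(\lambda+\Upsilon_j)$, with $\psi_j\ge0$, $\Upsilon_j>0$, and $r(\lambda)\le\lambda^{-s}$ for $\lambda>0$, such that
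\[
  \|G_z-g_0-r(L)\delta_z\|\le\tau,
  \qquad
  K\le\calI+n_*-\frac{T\log k_*}{\pi^2}+\calO(T+X\log T).
\]
\end{proposition}

\begin{proof}
Set $C_1\coloneqq2+d/\sigma+\operatorname{diam}\Omega$ and $\sqrt\Lambda\coloneqq C_1T/\max\{\varepsilon,\tau^{1/\sigma}\}\ge T$.

\emph{Step 1. Large shifts.} Let $\Phi_t(|x|)$ be the decaying fundamental solution of $-\Delta+t$ in $\R^d$. It is positive and radially decreasing, its $L^2$-norm is $Ct^{d/4-1}$, and $\Phi_t(\xi)\lesssim\xi^{2-d}e^{-\xi\sqrt t}$ for $\xi\sqrt t\ge1$. By \eqref{eq:balakrishnan},
\[
  G_z-f_\Lambda(L)\delta_z=\int_\Lambda^\infty(L+t)^{-1}\delta_z\dd m(t),
  \qquad
  0\le(L+t)^{-1}\delta_z\le\Phi_t(|\cdot-z|).
\]
If $\varepsilon<\tau^{1/\sigma}$, the norm of this integral is $\calO(\Lambda^{-\sigma/2})=o(\tau)$, and we take $g_0\coloneqq0$. Otherwise we take
\begin{equation}\label{eq:correction}
  g_0(x)\coloneqq\mathbf 1_{B_\varepsilon(z)}(x)\int_\Lambda^\infty\Phi_t(|x-z|)\dd m(t).
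\end{equation}
The maximum principle gives $0\le\Phi_t(|\cdot-z|)-(L+t)^{-1}\delta_z\le\Phi_t(\varepsilon)$ in $\Omega$. Hence, both inside and outside $B_\varepsilon(z)$,
\[
  |G_z-f_\Lambda(L)\delta_z-g_0|\le\int_\Lambda^\infty\Phi_t(\varepsilon)\dd m(t)
  \lesssim\varepsilon^{2s-d}e^{-C_1T}\le\tau^2 .
\]
It thus suffices to find $r$ with $\|(f_\Lambda-r)(L)\delta_z\|=o(\tau)$.

\emph{Step 2. The nodes.} Let
\[
  T''\coloneqq T+3\log T,\qquad A\coloneqq\log k_*,\qquad B\coloneqq\min\{\log(2\sqrt\Lambda),T''/\sigma\}>A.
\]
Define $\omega(x)\coloneqq\pi^{-2}(T''-\sigma x)$ on $[A,B]$ and extend it continuously by constants, so that $0\le\omega\le T$. Choose $A=x_0<\dots<x_N=B$, with $N=\lceil\int_A^B\omega\rceil$, such that $\omega$ has integral at most one on each cell. We apply Lemma~\ref{lem:gauss} with $n'=\lceil T\rceil$. As nodes we use the points $e^{x_j}$, another $n'$ copies of each of $e^A$ and $e^B$, and the $n_*$ atoms below $k_*$. Then $K=N+1+3n'+n_*$. Since
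\[
  \pi^2\int_A^B\omega\le\int_0^B(T-\sigma x)_+\dd x-TA+\calO(X\log T)
  \le\pi^2\calI-T\log k_*+\calO(T+X\log T),
\]
the number $K$ obeys the stated bound.

\emph{Step 3. The error.} At the atoms below $k_*$ we have $\mathfrak b=0$, and there is no error. Let $k=e^x$ with $x\in[x_{i-1},x_i]$. In $(\kappa\star\omega)(x)$, every other cell contributes at most $\kappa(x-x_j)$, where $x_j$ is its endpoint nearest to $x$. The half-lines outside $[A,B]$ contribute at most $T\kappa(x-A)$ and $T\kappa(x-B)$. On the cell that contains $x$, the function $\omega$ is at most $T$ and has mass at most one, so this cell contributes at most $T\int_{|y|\le1/(2T)}\kappa\le\log T+C$. By \eqref{eq:convolution},
\[
  -\log|\mathfrak b(k)|\ge\tfrac{\pi^2}2\omega(x)-\log T-C,
  \qquad\text{whence}\qquad
  k^{-2s}\mathfrak b(k)^2\lesssim T^{-1}\tau k^{-d/2}.
\]
In view of \eqref{eq:moments}, the interval $[e^A,e^B]$ contributes $\calO(\tau^2/T)$ to the squared error. The frequencies $k>e^B$ contribute at most $16^{-2n'}\|G_z\|^2$ if $e^B=2\sqrt\Lambda$, and $\calO(e^{-2T''})$ otherwise. All these quantities are $o(\tau^2)$.
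\end{proof}

\subsection{Resolving points in convex polytopes}

For fixed $\varepsilon$, Proposition~\ref{prop:lower} is informative only when $\beta>0$. We obtain such a $\beta$ from Gaussian beam quasimodes, a classical device \cite{Ralston}. The beam is focused at $z$ so that its later returns to $z$ are too weak to cancel its first passage.

\begin{proposition}[resolving points]\label{prop:resolving}
Almost every $z\in\Omega$ is $\beta$-resolving for all $\beta\in[0,\frac15)$.
\end{proposition}

\begin{proof}
It suffices to treat one $\beta$. Fix $\beta'\in(\beta,\frac15)$ and, for large $k$, set $\varrho\coloneqq k^{-1/5}$ and $Y\coloneqq k^{\beta'}$. We call a quantity \emph{negligible} if it is $\calO(k^{-N})$ for every $N$, uniformly in the space and time variables.

\emph{Step 1. A trajectory that avoids the edges.} Let $H_i$ be the hyperplanes that contain the facets of $\Omega$, and let $\mathsf R_i$ be the reflection across $H_i$. Let $\Sigma_\varrho$ be the set of points of $\bar\Omega$ within distance $\varrho$ of two different $H_i$. Then $|\Sigma_\varrho|\lesssim\varrho^2$.

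For almost every $(z,e)\in\Omega\times\mathbb S^{d-1}$, the unit speed billiard trajectory $\mathsf c$ with $\mathsf c(0)=z$ and $\mathsf c'(0)=e$ exists for all times, and the billiard flow preserves the Lebesgue measure on $\Omega\times\mathbb S^{d-1}$ \cite[Chapter 6]{CFS}. Suppose that $\mathsf c([-Y,Y])$ meets $\Sigma_\varrho$ for some $k\in[2^j,2^{j+1}]$, and put $\varrho_j\coloneqq2^{-j/5}$. Then $\mathsf c(t)\in\Sigma_{2\varrho_j}$ for some $t\in\varrho_j\mathbb Z$ with $|t|\le2^{(j+1)\beta'}$. The pairs $(z,e)$ for which this happens have measure $\calO(2^{j(\beta'-1/5)})$. By the Borel--Cantelli lemma and Fubini's theorem, almost every $z$ has a trajectory such that, for all large $k$,
\begin{equation}\label{eq:good}
  \mathsf c(t)\notin\Sigma_\varrho,\qquad|t|\le Y .
\end{equation}
We fix such $z$ and $\mathsf c$. Consecutive reflections occur on different facets, so there are at most $2Y/\varrho+1$ of them in $[-Y,Y]$.

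\emph{Step 2. A free wave packet.} For $y=(y_1,y')\in\R^d$, define
\[
  w(t,y)\coloneqq e^{\ii ky_1}\Gamma_Y(t,y_1-t)\prod_{i=2}^d\Gamma_\varrho(t,y_i),
  \qquad
  \Gamma_a(t,\xi)\coloneqq\Big(1+\frac{\ii t}a\Big)^{-\frac12}e^{-\frac{k\xi^2}{2(a+\ii t)}}.
\]
Since $2\ii k\partial_t\Gamma_a+\partial_\xi^2\Gamma_a=0$, we have $(-\Delta-k^2)w=2\ii k\partial_tw$. For $|t|\le Y$,
\begin{equation}\label{eq:packet}
  |w(t,y)|\le\min\Big\{1,\Big(\frac\varrho{|t|}\Big)^{\frac12}\Big\}
  \exp\Big(-\frac{k(y_1-t)^2}{4Y}-\frac{k\varrho|y'|^2}{4Y^2}\Big).
\end{equation}
As $k\varrho^3/Y^2=k^{2/5-2\beta'}$, the value $w(t,y)$ is negligible whenever $|y-te_1|\ge\varrho$.

\emph{Step 3. Reflections.} Let $U_t$ be the isometries that unfold $\mathsf c$. They satisfy $U_t\mathsf c(t)=te_1$, are constant between reflections, and change from $U$ to $U\mathsf R_i$ at a reflection on $H_i$. Let $\varsigma_t=\pm1$ change sign at each reflection, with $\varsigma_0=1$, and set
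\[
  W(t,x)\coloneqq\varsigma_t\Big(w(t,U_tx)-\sum_iw(t,U_t\mathsf R_ix)\Big).
\]
Between reflections, $W$ solves the same equation as $w$. If $x\in\bar\Omega$, then $x$ and $\mathsf c(t)$ lie on the same side of $H_i$, and so
\begin{equation}\label{eq:images}
  |U_t\mathsf R_ix-te_1|=|\mathsf R_ix-\mathsf c(t)|
  \ge\max\{|x-\mathsf c(t)|,\dist(\mathsf c(t),H_i),\dist(x,H_i)\}.
\end{equation}
At a reflection on $H_i$, the terms with index different from $i$ are negligible by \eqref{eq:good} and \eqref{eq:images}. The remaining two terms are interchanged while $\varsigma_t$ changes sign. Thus the jumps of $W$ in time are negligible. If $x\in\partial\Omega\cap H_i$, the first term cancels the term with index $i$. The others are again negligible, because $|x-\mathsf c(t)|\ge\dist(\mathsf c(t),H_i)$. Thus $W$ is negligible on $\partial\Omega$.

Choose $\chi\in C_0^\infty(-1,1)$ with $\chi(0)=1$. For $j\ge0$, let $V_j$ be the smooth function $\int\chi^{(j)}(t/Y)W(t,\cdot)\dd t$ minus the harmonic extension of its boundary values. This extension is negligible by the maximum principle. The function $V_j$ belongs to the domain of $L$, it satisfies $\|V_j\|\le C_jY$, and integration by parts in $t$ gives
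\begin{equation}\label{eq:quasimode}
  (L-k^2)V_j=-\frac{2\ii k}YV_{j+1}+\text{a negligible term}.
\end{equation}

\emph{Step 4. The value at the source.} By \eqref{eq:images}, $V_0(z)$ equals $\int\chi(t/Y)\varsigma_tw(t,U_tz)\dd t$ up to a negligible term. On the chord of $\mathsf c$ that contains $t=0$ we have $U_tz=0$. Since $\sqrt{Y/k}=o(\varrho)$, rescaling $t$ by $\sqrt{Y/k}$ and using dominated convergence shows that this chord contributes $(\sqrt{2\pi}+o(1))\sqrt{Y/k}$.

The chords that do not meet $B_\varrho(z)$ give a negligible contribution. For each remaining chord, let $t_*$ be the time of closest approach to $z$. On this chord the first coordinate of $U_tz$ is $t_*$, so only the times $|t-t_*|\le\varrho$ matter. By \eqref{eq:packet}, its contribution is $\calO((\varrho/|t_*|)^{1/2}\sqrt{Y/k})$. No reflection occurs for $|t-t_*|\le\varepsilon_z$. Hence the times $t_*$, together with $0$, are $\varepsilon_z$-separated, and these contributions add up to $\calO((\varrho Y)^{1/2}\sqrt{Y/k})$. Since $\varrho Y\to0$, we obtain $|V_0(z)|\ge2\sqrt{Y/k}$ for large $k$.

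\emph{Step 5. Spectral localization.} Let $\Pi$ be the spectral projection of $\sqrt L$ for the interval $J\coloneqq[k-k^{-\beta},k+k^{-\beta}]$. If $\sqrt{\lambda_n}\notin J$, then $|\lambda_n-k^2|\ge k^{1-\beta}$. Thus \eqref{eq:quasimode} gives, up to a negligible term,
\[
  \|(I-\Pi)V_j\|\le2k^{\beta-\beta'}\|(I-\Pi)V_{j+1}\|.
\]
By iteration, each $\|(I-\Pi)V_j\|$ is negligible. By \eqref{eq:quasimode}, so is $\|L(I-\Pi)V_0\|$, and hence so is the value of $(I-\Pi)V_0$ at $z$, because $L^{-1}\delta_z\in L^2(\Omega)$. Consequently,
\[
  \sqrt{Y/k}\le|(\Pi V_0)(z)|\le\nu(J)^{1/2}\|V_0\|\lesssim Y\nu(J)^{1/2}.
\]
We conclude that $\nu(J)\gtrsim(kY)^{-1}$ for all large $k$, so that $z$ is $\beta$-resolving.
\end{proof}

\subsection{The minimal number of solves}

We can now combine the three propositions.

\begin{theorem}[number of solves]\label{thm:solves}
The following statements hold as $\tau\to0$.
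\begin{enumerate}
\item[(i)] For every $z\in\Omega$ and $\theta\in(0,1]$,
\[
  \calK_z(\tau,\tau^{\theta/\sigma})=(1+o(1))\frac{\theta(2-\theta)}{2\pi^2\sigma}T^2 .
\]
The asymptotics for $\theta=1$ remain valid for all $0\le\varepsilon\le\tau^{1/\sigma}$.
\item[(ii)] For fixed $\varepsilon\in(0,\varepsilon_z]$,
\[
  \frac{1-o(1)}{6\pi^2}\,T\log T\le\calK_z(\tau,\varepsilon)\le\frac{d-1}{d\pi^2}\,T\log T+\calO(T).
\]
The upper bound holds for every $z\in\Omega$, and the lower bound for almost every $z\in\Omega$.
\item[(iii)] If $\Omega=(0,1)^3$, $z$ is its center, and $\varepsilon\in(0,\frac14]$ is fixed, then
\[
  \calK_z(\tau,\varepsilon)=\frac{1+o(1)}{2\pi^2}\,T\log T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), the right-hand side is the asymptotic value of $\calI$. We apply Proposition~\ref{prop:lower} with $\beta=0$ and Proposition~\ref{prop:upper} with $k_*=\sqrt{\lambda_1}$, for which $n_*=0$.

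For fixed $\varepsilon$ we have $X=\log T+\calO(1)$ and $\calI=\pi^{-2}T\log T+\calO(T)$. Therefore, if $z$ is $\beta$-resolving,
\begin{equation}\label{eq:fixed}
  \frac{\beta-o(1)}{(1+\beta)\pi^2}\,T\log T\le\calK_z(\tau,\varepsilon)
  \le n_*+\frac T{\pi^2}\log\frac T{k_*}+\calO(T).
\end{equation}
To prove (ii), we let $\beta\uparrow\frac15$, as Proposition~\ref{prop:resolving} permits, and take $k_*=T^{1/d}$. Weyl's law for the eigenvalues gives $n_*\lesssim T$.

In (iii), the eigenfunctions are $2^{3/2}\prod_{i=1}^3\sin(\pi n_ix_i)$. Their square at $z$ is $8$ if all $n_i$ are odd, and zero otherwise. By the three-square theorem, the sums of three odd squares are exactly the numbers $8j+3$, $j\ge0$. The atoms of $\nu$ are thus the points $\pi\sqrt{8j+3}$, and each has mass at least $8$. Hence $z$ is $1$-resolving, and $n_*\lesssim T$ for $k_*=\sqrt T$. The two sides of \eqref{eq:fixed} then agree to leading order.
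\end{proof}

\begin{remark}[on the geometry]\label{rem:ball}
The proof of Proposition~\ref{prop:upper} applies without change when $\Omega$ is a ball centered at $z$. Only the radial eigenfunctions then contribute to $\nu$, so that $n_*\lesssim k_*$. The choice $k_*=T$ gives $\calK_z(\tau,\varepsilon)=\calO(T)$ for fixed $\varepsilon>0$. The factor $\log T$ in Theorem~\ref{thm:solves}(ii) therefore cannot be deduced from the singularity of $G_z$ or from \eqref{eq:weyl} alone.
\end{remark}

\section{The optimal control problem}
\label{sec:control}

The control has finitely many components, so it could conceivably be cheaper to compute than the states. We show that this is not the case when the error bound must hold uniformly in $u_\Omega$, as it does in \cite{OS}.

Fix $\calD$, $\alpha$, and the control bounds, and let $\bar{\mathbf q}(u_\Omega)$ solve \eqref{eq:control}. Given real functions $v_z\in L^2(\Omega)$, $z\in\calD$, let $\tilde{\mathbf q}(u_\Omega)$ solve the same problem with the state $\sum_zq_zG_z$ replaced by $\sum_zq_zv_z$. Both problems are strictly convex. For a fixed radius $\mathcal R$, we define
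\[
  \calE\coloneqq\sup\big\{|\bar{\mathbf q}(u_\Omega)-\tilde{\mathbf q}(u_\Omega)|:\|u_\Omega\|\le\mathcal R\big\}.
\]

\begin{theorem}[control errors]\label{thm:control}
There are $\mathcal R_0,c>0$ such that, if $\mathcal R\ge\mathcal R_0$ and $\max_z\|G_z-v_z\|\le c$, then
\begin{equation}\label{eq:equivalence}
  \max_{z\in\calD}\min_{t\in\R}\|G_z-tv_z\|\lesssim\calE\lesssim\max_{z\in\calD}\|G_z-v_z\|.
\end{equation}
Consequently, for small $\tau$ and $\varepsilon\le\min_z\varepsilon_z$, the least $K$ for which $\calE\le\tau$ can be achieved with such $v_z\in\calU_K(z,\varepsilon)$ lies between $\max_z\calK_z(C\tau,\varepsilon)$ and $\max_z\calK_z(\tau/C,\varepsilon)$.
\end{theorem}

\begin{proof}
Let $j$ and $\tilde\jmath$ be the two reduced cost functionals, so that
\[
  \partial_zj(\mathbf q)=\alpha q_z+\Big(\sum_{y\in\calD}q_yG_y-u_\Omega,G_z\Big)_{L^2(\Omega)}.
\]
As in \cite{OS}, the two variational inequalities and the strong convexity of $j$ give $\alpha|\bar{\mathbf q}-\tilde{\mathbf q}|\le|\nabla j(\tilde{\mathbf q})-\nabla\tilde\jmath(\tilde{\mathbf q})|$. This proves the upper bound. The same argument shows that $\bar{\mathbf q}$ is Lipschitz in $u_\Omega$.

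For the lower bound, fix $z\in\calD$, and define $\mathbf q^0$ by $q_z^0\coloneqq(a_z+b_z)/2$ and $q_y^0\coloneqq a_y$ for $y\ne z$. The functions $G_y$ are linearly independent. Hence there is a desired state $u^0$ for which $\partial_zj(\mathbf q^0)=0$ and $\partial_yj(\mathbf q^0)=1$ for $y\ne z$. Then $\bar{\mathbf q}(u^0)=\mathbf q^0$. We take $\mathcal R_0\ge\|u^0\|+1$ for every choice of $z$.

Let $c\le1$ be small and $\|u_\Omega-u^0\|\le c$. Both minimizers are then close to $\mathbf q^0$, and the corresponding gradients are close to the one just prescribed. Their $z$-components are therefore interior, and their other components equal $a_y$. It follows that
\[
  \bar q_z=\frac{(u_\Omega-\sum_{y\ne z}a_yG_y,G_z)_{L^2(\Omega)}}{\alpha+\|G_z\|^2},
  \qquad
  \tilde q_z=\frac{(u_\Omega-\sum_{y\ne z}a_yv_y,v_z)_{L^2(\Omega)}}{\alpha+\|v_z\|^2}.
\]
Let $w$ be the component of $G_z$ orthogonal to $v_z$; we may assume that $w\ne0$. Passing from $u^0$ to $u^0+cw/\|w\|$ leaves $\tilde q_z$ unchanged and changes $\bar q_z$ by $c\|w\|/(\alpha+\|G_z\|^2)$. This change is at most $2\calE$, which proves \eqref{eq:equivalence}. The last assertion follows because $\calU_K(z,\varepsilon)$ is closed under multiplication by real numbers.
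\end{proof}

Replacing $\tau$ by a constant multiple changes $T$ by $\calO(1)$, and Propositions~\ref{prop:lower} and~\ref{prop:upper} are uniform in $\varepsilon$. The counts of Theorem~\ref{thm:solves} thus hold, with the same constants, for the number of solves per source in the control problem. For the lower bound in (ii), it is enough that one point of $\calD$ lie outside the exceptional null set.

\section{Discretization}
\label{sec:discretization}

We now return to the fully discrete scheme \eqref{eq:scheme}. Its lower bound requires an additional argument, since the weights and shifts could be adapted to the spectrum of $L_h$.

\subsection{The finite element setting}

Let $\mathbb V_h\subset H_0^1(\Omega)$ be the continuous piecewise linear space on a quasiuniform family of conforming simplicial meshes. We denote by $L_h$ the Galerkin Laplacian on $\mathbb V_h$ and by $P_h$ the $L^2$-projection onto $\mathbb V_h$. As in \cite{OS}, $\delta_{z,h}$ is the convolution of $\delta_z$ with a fixed nonnegative mollifier scaled to a radius comparable to $h$. It need not be radial. For small $h$,
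\begin{equation}\label{eq:mollifier}
  \|\delta_{z,h}\|\lesssim h^{-d/2},\qquad\|L^{-s}(\delta_z-\delta_{z,h})\|\lesssim h^\sigma .
\end{equation}
The second bound follows by duality, since the domain of $L^s$ embeds into $H^{2s}(\Omega)\hookrightarrow C^{0,\sigma}(\bar\Omega)$.

Since $\Omega$ is convex, $S\coloneqq L^{-1}$ and $S_h\coloneqq L_h^{-1}P_h$ satisfy $\|S-S_h\|\lesssim h^2$. For $t>0$, the difference $(L+t)^{-1}-(L_h+t)^{-1}P_h$ equals $(I+tS)^{-1}(S-S_h)(I+tS_h)^{-1}$, and its norm is also at most $2/t$. Hence
\begin{equation}\label{eq:resolvent}
  \|(L+t)^{-1}-(L_h+t)^{-1}P_h\|\lesssim(h^{-2}+t)^{-1}.
\end{equation}
Let $f$ be either $\lambda^{-s}$ or a function $r$ from Proposition~\ref{prop:upper}. In both cases $f$ is a nonnegative superposition of the functions $(\lambda+t)^{-1}$, and $f(\lambda)\le\lambda^{-s}$. Thus \eqref{eq:mollifier} and \eqref{eq:resolvent} give
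\begin{equation}\label{eq:transfer}
  \|f(L)\delta_z-f(L_h)P_h\delta_{z,h}\|\lesssim h^\sigma+f(h^{-2})h^{-d/2}\lesssim h^\sigma .
\end{equation}

\subsection{The number of finite element solves}

\begin{theorem}[fully discrete schemes]\label{thm:fem}
Let $z\in\Omega$ and $0<\gamma\le\sigma$. The following statements hold as $h\to0$.
\begin{enumerate}
\item[(i)] Let $r_h$ be rational of degree at most $K_h$, with no poles in the spectrum of $L_h$. If $\|G_z-r_h(L_h)P_h\delta_{z,h}\|\lesssim h^\gamma$, then
\[
  K_h\ge(1-o(1))\frac{\gamma^2}{2\pi^2\sigma}|\log h|^2 .
\]
\item[(ii)] There are $\psi_j\ge0$ and $\Upsilon_j>0$, with $K=(1+o(1))\gamma^2|\log h|^2/(2\pi^2\sigma)$, for which \eqref{eq:scheme} approximates $G_z$ with error $\calO(h^\gamma)$.
\item[(iii)] Fix $\varepsilon\in(0,\varepsilon_z]$, and let $g_0$ be given by \eqref{eq:correction} with $\tau=h^\gamma$. There are $\psi_j\ge0$ and $\Upsilon_j>0$ such that
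\[
  \Big\|G_z-P_hg_0-\sum_{j=1}^K\psi_j(L_h+\Upsilon_j)^{-1}P_h\delta_{z,h}\Big\|\lesssim h^\gamma,
  \qquad
  K\le\frac{\gamma+o(1)}{\pi^2}|\log h|\log|\log h| .
\]
\end{enumerate}
The weights and shifts in \textup{(ii)} and \textup{(iii)} can be taken to be the same for all $z\in\calD$, and they give $\calE\lesssim h^\gamma$. Conversely, if $\mathcal R\ge\mathcal R_0$ and real functions $v_z=r_h(L_h)P_h\delta_{z,h}$ converge to $G_z$ for all $z\in\calD$, then $\calE\lesssim h^\gamma$ implies the lower bound in \textup{(i)}.
\end{theorem}

\begin{proof}
Set $\tau\coloneqq h^\gamma$. To prove (i), let $\nu_h$ be the spectral measure of $\sqrt{L_h}$ for the vector $P_h\delta_{z,h}$. The assumption and \eqref{eq:transfer}, with $f=\lambda^{-s}$, yield
\[
  \int|k^{-2s}-r_h(k^2)|^2\dd\nu_h(k)\lesssim e^{-2T}.
\]
Fix $\eta\in(0,1)$. We shall apply Lemma~\ref{lem:degree} with $\mu=\nu_h$, $p=2$, $A=2\log T$, and $B=T'/\sigma$. It remains to verify \eqref{eq:windows}. Let $k\in[e^A,e^B]$, and note that $(hk)^\sigma\le h^{\sigma-\gamma}T^{-5}\le T^{-5}$. Define
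\[
  F\coloneqq k^2(L+k^2)^{-1},\quad F_h\coloneqq k^2(L_h+k^2)^{-1}P_h,\quad
  y\coloneqq F\delta_z,\quad y_h\coloneqq F_h\delta_{z,h}.
\]
We have $\|y\|\lesssim k^{d/2}$ by \eqref{eq:weyl}, and $\|F-F_h\|\lesssim(hk)^2$ by \eqref{eq:resolvent}. Since $\|L^sF\|\le k^{2s}$ and $\sigma<2-\frac d2$, the bounds \eqref{eq:mollifier} give
\[
  \|y-y_h\|\lesssim k^{2s}h^\sigma+(hk)^2h^{-d/2}\lesssim k^{d/2}(hk)^\sigma\le k^{d/2}T^{-5}.
\]

Let $J\coloneqq[k,k(1+\eta/T)]$. Let $\Pi$ be the spectral projection of $\sqrt L$ for the middle third of $J$, and let $\Pi_h$ be the orthogonal projection onto the eigenfunctions of $\sqrt{L_h}$ with eigenvalue in $J$. The spectrum of $F$ on the range of $\Pi$ lies in an interval whose distance from the spectrum of $F_h$ on the range of $I-\Pi_h$ is $\gtrsim1/T$. The $\sin\theta$ theorem \cite{DK} bounds $\|\Pi(I-\Pi_h)\|$ by $\|F-F_h\|$ divided by this distance, so that $\|\Pi(I-\Pi_h)\|\lesssim T(hk)^2\le T^{-5}$. On the other hand, \eqref{eq:weyl} and $k\ge T^2$ give $\|\Pi y\|^2\gtrsim k^d/T$. For large $T$ we conclude that
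\[
  \nu_h(J)^{1/2}\ge\|\Pi_hy_h\|\ge\|\Pi y\|-\|y-y_h\|-\|\Pi(I-\Pi_h)\|\,\|y_h\|\ge k^{d/2}T^{-1}.
\]
This is \eqref{eq:windows}. Lemma~\ref{lem:degree} now gives $K_h+1\ge(T'-\sigma A)^2/(2\pi^2\sigma(1+\eta))$, and (i) follows because $\eta$ is arbitrary.

For (ii) and (iii), we apply Proposition~\ref{prop:upper} with a fixed $k_*\le\sqrt{\lambda_1}$. Then $n_*=0$ and, for a common $\varepsilon$, the function $r$ does not depend on $z$. The choice $\varepsilon=0$, together with \eqref{eq:transfer}, proves (ii). For fixed $\varepsilon>0$, the same argument gives the stated bound on $K$ and shows that $e_h\coloneqq G_z-g_0-r(L_h)P_h\delta_{z,h}$ satisfies $\|e_h\|\lesssim h^\gamma$. The error in (iii) equals $(G_z-P_hG_z)+P_he_h$, and $\|G_z-P_hG_z\|\le\|G_z-L_h^{-s}P_h\delta_{z,h}\|\lesssim h^\sigma$. This proves (iii).

The assertions on $\calE$ follow from \eqref{eq:equivalence}, since multiplication by a constant does not increase the degree of $r_h$.
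\end{proof}

\begin{remark}[on the scope]
We count solves on $\Omega$, and not arithmetic operations. The rules in Theorem~\ref{thm:fem} need no spectral information other than a lower bound for $\lambda_1$, whereas the smaller constants in Theorem~\ref{thm:solves}(ii)--(iii) use $\calO(T)$ exact eigenvalues. The lower bounds of order $T\log T$ are proved for exact solves and radial data. We do not know whether the exceptional set in Theorem~\ref{thm:solves}(ii) is empty, nor the exact constant for a general polytope. By \eqref{eq:fixed}, the upper constant $(d-1)/(d\pi^2)$ is exact at every point that is $\beta$-resolving for all $\beta<d-1$.
\end{remark}

\end{document}
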